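# A Note on Streaming Regularized Submodular Maximization Under Exact Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract:** We maximize $f-c$, where $f$ is nonnegative monotone submodular and $c$ is nonnegative modular, in one pass over an adversarially ordered stream. The elements are divided into parts, and *exactly* $k_i$ elements must be taken from part $i$. Let $k=\sum_i k_i$. A $(\rho,r)$-approximation has expected value at least $\rho f(O)-r\,c(O)$, where $O$ is optimal. We prove that every fixed pair with $0<\rho<1$ and $r<1/(1-\rho)$ requires $k^{\Omega(\log\log k)}$ memory, even with unlimited computation. In particular, no weak approximation ($r=1$) with constant $\rho>0$ has memory polynomial in $k$. Conversely, for every fixed $\rho\le 0.29$, we give a randomized polynomial-time $(\rho-\varepsilon,1/(1-\rho))$-approximation that stores $O(k\log^2(k/\varepsilon))$ elements and works for the bases of any matroid. The cost coefficient $1/(1-\rho)$ is therefore optimal in this range. The same algorithm gives a $(0.3178-\varepsilon,2)$-approximation.

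**Key words:** submodular optimization; regularized objective; exact quotas; streaming algorithms; memory lower bound

## 1 Introduction

Gong et al. [1] study the streaming maximization of a submodular revenue $f$ minus a modular cost $c$, when at most $k_i$ elements may be taken from each part $E_i$. The objective can be negative, so guarantees take the bicriteria form

$$\mathbb E[f(S)-c(S)]\ \ge\ \rho\, f(O)-r\,c(O). \tag{1}$$

The case $r=1$ is called a weak $\rho$-approximation. They state a $(1/3-\varepsilon,2/3)$ guarantee.

Their algorithm keeps a reservoir sample from every part. This device comes from fair subset selection [2], where each quota must be met exactly. Without costs, exact quotas are no harder than upper bounds, because padding a solution never hurts. With costs, padding must be paid for, and Ref. [1] adds a sampled element only if its gain is nonnegative. This suggests the following question.

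> *What does a one-pass algorithm lose if it has to fill every quota?*

Offline, a weak $(1-1/\mathrm e)$-approximation remains available, up to a small additive error [3]. In a stream, a cheap element may arrive late and make the earlier elements of its part unattractive. The algorithm learns only at the end in which parts it cannot avoid paying. We show that this has a definite price.

* **Lower bound (Theorem 1).** For fixed $r\ge1$ and $\rho>1-1/r$, guarantee (1) requires $k^{\Omega(\log\log k)}$ memory. This holds for weighted coverage functions, unit quotas, and unlimited computation.
* **Matching algorithm (Theorem 2 and Corollary 1).** For fixed $\rho\le0.29$ and $r=1/(1-\rho)$, one pass gives a $(\rho-\varepsilon,r)$-approximation with $O(k\log^2(k/\varepsilon))$ stored elements. This holds for the bases of any matroid of known rank $k$.

Thus the optimal revenue coefficient is exactly $1-1/r$ for $1\le r\le1.408$. Even without costs, no algorithm with $k\,\mathrm{polylog}(n)$ bits on streams of length $n$ has a coefficient above $\rho_\star=0.3178\ldots$ [4]. Our algorithm approaches $\rho_\star$ at $r=2$. We do not determine the optimal cost coefficient for $0.29<\rho<\rho_\star$.

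Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the lower bound, Section 5 gives the algorithm, and Section 6 concludes.

## 2 Related Work

**Regularized setting.** Weak approximations over matroid bases are due to Sviridenko et al. [3], and Feldman [5] removed their guessing step. Kazemi et al. [6] and Nikolakaki et al. [7] compare marginal revenue with a scaled cost. They obtain a one-pass weak $0.382$-approximation under an upper bound on the cardinality. Ref. [1] combines this rule with the buffer of Ref. [2], and states no bound on the size of the buffer. These regularized streaming algorithms may all leave capacity unused. We know of no earlier study of the trade-off (1) in one pass under exact quotas.

**Streaming setting.** Without costs, the ratio $\rho_\star$ was obtained by Chan et al. [8] for partition matroids in a preemptive online model, and by Feldman et al. [9] for all matroids in one pass. Hajiaghayi et al. [4, Theorem 1.1] proved that one pass and $k\,\mathrm{polylog}(n)$ bits cannot give $\rho_\star+\varepsilon$, even for partition matroids with unit capacities. El Halabi et al. [10] studied lower and upper quotas. They reduce the monotone case to a matroid constraint, and show that lower quotas can hurt nonnegative non-monotone objectives.

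Our algorithm takes fractional acceptance and one independent set per level from Refs. [8, 9], and cost scaling from Refs. [6, 7]. Its new ingredient is a cost multiplier that increases as the quota fills, with a charging argument for the resulting thresholds. In our hard instance, later elements avoid the region covered by earlier optimal elements, as in Feldman et al. [11]. Hiding a direction in a grid is familiar from lower bounds for matching [12], and keys revealed late are used in Ref. [4]. We hide a subgroup indexed by a perfect matching, which makes the bound superpolynomial.

## 3 Preliminary

**(1) Utility.** The function $f$ is nonnegative, monotone and submodular, and $f(e|S)=f(S\cup\{e\})-f(S)$. Since $\rho\le1$, we may assume $f(\varnothing)=0$. The cost $c$ is modular and nonnegative. The multilinear extension $F(x)$ is the expected value of $f$ on a set containing each $e$ independently with probability $x_e$. We write $x^+=\max\{x,0\}$.

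**(2) Matroid.** Let $\mathcal M$ be a matroid on the stream $E$, with rank function $\mathrm{rk}$ and known rank $k$. Loops are discarded on arrival. The sets with $|S\cap E_i|=k_i$ for all $i$ are the bases of a partition matroid. We use two standard facts.

* *Matroid union* [13]. A collection $X$ of copies of elements splits into $m$ independent sets if and only if $|X'|\le m\,\mathrm{rk}(X')$ for all $X'\subseteq X$. Such collections form a matroid $\mathcal M^m$, and a split can be found in polynomial time.
* *Swap rounding* [14]. Given a convex combination $x$ of bases, one can sample in polynomial time a base $S$ with $\Pr[e\in S]=x_e$ for all $e$ and $\mathbb E f(S)\ge F(x)$. The same holds for independent sets.

**(3) Problem.** We consider

$$\max\{f(S)-c(S): S\text{ is a base of }\mathcal M\}. \tag{2}$$

The $n$ elements arrive once, with their costs, in an order fixed in advance. The algorithm has value and independence oracles for elements that have arrived. It must always output a base consisting of such elements.

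The lower bound holds under either usual meaning of "memory $b$":

* the state between arrivals has at most $b$ bits; or
* the algorithm holds at most $b$ elements, keeps arbitrary other data, and can output only elements it holds.

Our algorithm is of the second kind, and keeps $O(1)$ numbers per stored copy of an element.

## 4 Memory Lower Bound

Fix $r\ge1$ and $1-1/r<\rho\le1$. Put

$$\delta=r-1,\qquad \zeta=\frac{\rho-\delta/r}{r+8},\qquad q=\lceil\zeta^{-4}\rceil .$$

Throughout this section, $d$ is a sufficiently large multiple of 4.

### 4.1 Instance description

**A family of events.** Choose a family $\mathcal X$ of $N=(d/4)^{d/2}$ perfect matchings on $[2d]$, any two of which share fewer than $d/2$ edges. A greedy choice works. There are $(2d-1)!!$ perfect matchings, each chosen one excludes at most $2^d(d-1)!!$, and the quotient is at least $N$.

Let $V=\mathbb Z_q^{2d}$. For $\chi\in\mathcal X$, define the subgroup

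$$L_\chi=\{v\in V: v_i=v_j\text{ for all }ij\in\chi\},\qquad |L_\chi|=q^d .$$

Define $p\in(0,1)$ by $(1-p^2)^d=\zeta^2$. Let $\Omega$ be the finite probability space of the following independent variables:

* a set $J\subseteq[2d]$ containing each coordinate independently with probability $p$;
* a uniform point $u\in V$;
* bits $Z_{v,\chi}$ for $(v,\chi)\in V\times\mathcal X$, each equal to 1 with probability $\zeta$.

Let $v^J$ be $v$ with its coordinates in $J$ set to zero. Let $Y_\chi$ be the event that $J$ contains no edge of $\chi$, so $\Pr[Y_\chi]=\zeta^2$. Set

$$A_{v,\chi}=Y_\chi\cap\{u=v^J\}\cap\{Z_{v,\chi}=1\},\qquad \theta=\zeta^3q^{-d}.$$

Then $\Pr[A_{v,\chi}]=\theta q^{-d}$.

**The stream.** There are $T=\lceil\theta^{-1}\ln(1/\zeta)\rceil$ phases. For each phase $s$, independently choose a uniform $\chi_s\in\mathcal X$ and a uniform coset $I_s$ of $L_{\chi_s}$. Put $B_s=\bigcup_{v\in I_s}A_{v,\chi_s}$.

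The parts are the pairs $(s,v)\in[T]\times V$, each with quota 1. Hence $k=T|V|$. Phase $s$ presents, in a fixed order, an element $(s,v,\chi)$ of part $(s,v)$ for every $v\in V$ and $\chi\in\mathcal X$. This element covers

$$\{\omega\in\Omega^T:\ \omega_s\in A_{v,\chi},\ \ \omega_i\notin B_i\text{ for all }i<s\}.$$

Its cost is $\gamma_s\theta q^{-d}$, where $\gamma_s=\mathrm e^{-r\theta(s-1)}/r$. The revenue $f(S)$ is the product measure of the set covered by $S$.

After the last phase, every part $(s,v)$ with $v\notin I_s$ receives a *dummy*, which costs nothing and covers nothing.

The name of each non-dummy element includes an independent uniform label from $[N|V|]$. To output the element, the algorithm must give its full name. We allow queries on arbitrary triples from the current and earlier phases, with no labels required. Thus oracle answers reveal nothing about the labels. Up to the end of phase $s$, they are also independent of $(\chi_s,I_s)$.

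### 4.2 Analysis

The first lemma shows that the parts of a coset are valuable together only when the right matching is used.

**Lemma 1** Let $I$ be a coset of $L_\chi$ and let $B=\bigcup_{v\in I}A_{v,\chi}$.

(a) The events $A_{v,\chi}$, $v\in I$, are disjoint, so $\Pr[B]=\theta$.

(b) If $\chi_v\ne\chi$ for every $v\in I$, then $\Pr[\bigcup_{v\in I}A_{v,\chi_v}]\le3\zeta\theta$.

(c) If $W$ is any union of events $A_{v,\chi'}$ with $v\notin I$, then $\Pr[W]\le\zeta$ and $\Pr[B\cap W]\le\zeta\Pr[W]$.

**Proof** (a) On $Y_\chi$, every edge of $\chi$ has an endpoint outside $J$. Hence $v\mapsto v^J$ is injective on $I$.

(b) Janson's inequality [15] says that $J$ contains no edge of a given graph with probability at most $\exp(-n_1p^2+n_2p^3)$. Here $n_1$ counts edges and $n_2$ counts unordered pairs of adjacent edges. The union of two distinct members of $\mathcal X$ has $n_1\ge3d/2$ and $n_2\le2d$. Since $dp^2\to2\ln(1/\zeta)$, we get $\Pr[Y_\chi\cap Y_{\chi_v}]\le2\zeta^3$ for large $d$. The part of the union inside $Y_\chi$ therefore has probability at most $q^d\cdot2\zeta^4/|V|=2\zeta\theta$.

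Outside $Y_\chi$, the set $J$ contains an edge of $\chi$, so $v^J$ takes at most $q^{d-1}$ values on $I$. This part of the union has probability at most $q^{d-1}/|V|\le\zeta\theta$.

(c) On $W$, the point $u$ vanishes on $J$. That event has probability $(1-p+p/q)^{2d}$, which tends to zero. Next, condition on $(J,u)$. By the injectivity in (a), $B$ is then empty or a single event $\{Z_{v,\chi}=1\}$ with $v\in I$. This bit is independent of the bits that determine $W$. ■

Let $O$ consist of all dummies and all elements $(s,v,\chi_s)$ with $v\in I_s$. It is a cheapest base. By Lemma 1(a),

$$f(O)=1-(1-\theta)^T\ge1-\zeta,\qquad c(O)=\theta\sum_s\gamma_s\le\frac1{r^2}+\frac\theta r. \tag{3}$$

**Lemma 2** Every base $S$ satisfies

$$f(S)-c(S)\le \frac{\delta^2}{r^2}-c(O)+5\zeta+f(S\cap O).$$

**Proof** Split $S\setminus O$ into $S'$, its elements in parts without a dummy, and $S''$, the rest. Then $c(S)=c(O)+c(S'')$. Lemma 1(b) gives

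$$f(S')\le\sum_s(1-\theta)^{s-1}\,3\zeta\theta\le3\zeta.$$

By subadditivity, it remains to prove $f(S'')\le\delta^2/r^2+c(S'')+2\zeta$.

Let $W_s$ be the union of the events $A_{v,\chi}$ with $(s,v,\chi)\in S''$. Put $x_s=\Pr[W_s]$ and $X_s=(1-\zeta)\sum_{i\le s}x_i$. The union bound gives $c(S'')\ge\sum_s\gamma_sx_s$. By Lemma 1(c), the probability of avoiding both $B_i$ and $W_i$ is at most $1-\theta-(1-\zeta)x_i$. Classifying covered points by the first $s$ with $\omega_s\in W_s$, we obtain

$$f(S'')\le\sum_s x_s\,\mathrm e^{-\theta(s-1)-X_{s-1}}.$$

Since $x_s\le\zeta$, we have $1-\mathrm e^{-(1-\zeta)x_s}\ge(1-2\zeta)x_s$. Let $X(t)$ be the step function on $[0,\infty)$ that jumps by $(1-\zeta)x_s$ at $t=\theta(s-1)$, starting from zero. Then

$$(1-2\zeta)f(S'')\le\sum_s\mathrm e^{-\theta(s-1)}\big(\mathrm e^{-X_{s-1}}-\mathrm e^{-X_s}\big)=\int_0^\infty\mathrm e^{-t}\big(1-\mathrm e^{-X(t)}\big)\,\mathrm dt .$$

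Convexity gives $\mathrm e^{-X}\ge\mathrm e^{-\delta t}(1+\delta t-X)$. The integral is thus at most

$$1-\frac1r-\frac{\delta}{r^2}+\int_0^\infty\mathrm e^{-rt}X(t)\,\mathrm dt=\frac{\delta^2}{r^2}+(1-\zeta)\sum_s\gamma_sx_s .$$

The claim follows because $f(S'')\le1$. ■

**Lemma 3** The output $S$ of a one-pass algorithm with memory $b$ satisfies $\mathbb E f(S\cap O)\le(b+2)/(N|V|)$.

**Proof** Fix a phase $s$ and draw $v$ uniformly from $I_s$. The pair $(v,\chi_s)$ is uniform on $V\times\mathcal X$ and independent of the execution up to the end of phase $s$. We claim that

$$\Pr[(s,v,\chi_s)\in S]\le\frac{b+2}{N|V|}. \tag{4}$$

This is immediate if memory counts stored elements.

If memory counts bits, fix the algorithm's coins and all random choices of the other phases. A state at the end of phase $s$ then defines a guess for the label of every $(s,v,\chi)$. To obtain it, continue the execution with $(\chi_s,I_s)=(\chi,v+L_\chi)$ and read the label output in part $(s,v)$.

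There are at most $2^b$ guess vectors. Each has at least $i$ correct entries with probability at most $\binom{N|V|}{i}(N|V|)^{-i}\le2^{1-i}$. The expected number of correct entries in the best vector is therefore at most $\sum_{i\ge1}\min\{1,2^{b+1-i}\}=b+2$. This proves (4).

Each of the $q^d$ non-dummy elements of $O$ in phase $s$ has revenue $(1-\theta)^{s-1}\theta q^{-d}$. Summing over the phases proves the lemma. ■

**Theorem 1** Fix $r\ge1$ and $1-1/r<\rho\le1$. For infinitely many $k$, every one-pass randomized $(\rho,r)$-approximation for Problem (2) needs memory $k^{\Omega(\log\log k)}$. This holds for weighted coverage functions and $k$ parts of quota 1. On the hard streams, the required memory is $n^{1-o(1)}$.

**Proof** Let $O^*$ be an optimal base. Since $O$ is a cheapest base and $f\le1$, Formula (3) gives $f(O^*)\ge1-\zeta$ and $c(O^*)\le c(O)+\zeta$. Average guarantee (1), taken against $O^*$, over the random instance. Lemmas 2 and 3 yield

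$$\rho-\zeta-r\big(c(O)+\zeta\big)\le\frac{\delta^2}{r^2}-c(O)+5\zeta+\frac{b+2}{N|V|}.$$

By (3), $\delta\,c(O)\le\delta/r^2+\zeta$. Also $(\delta^2+\delta)/r^2=\delta/r$. Hence

$$\rho\le\frac\delta r+(r+7)\zeta+\frac{b+2}{N|V|},$$

and the choice of $\zeta$ gives $b+2\ge\zeta N|V|$. Finally, $\log k=\Theta(d)$, $\log N=\Theta(d\log d)$, and $N\le n\le k(N+1)$. ■

## 5 Streaming Algorithm

Let $\mathcal M$ now be any matroid. For $0<\rho<1/2$ and $1<r\le2$, put $a=1/\rho$, $\alpha=a-2$, and $\delta=r-1$. Call $(\rho,r)$ *admissible* if $r\ge1/(1-\rho)$ and

$$\Gamma:=\frac1\alpha\left(\ln a+\int_\delta^1\frac{1-\lambda}{a\lambda-1}\,\mathrm d\lambda\right)<1. \tag{5}$$

The first condition is equivalent to $(a-1)\delta\ge1$. Fix an admissible pair and let $m=\lceil a/(1-\Gamma)\rceil$.

### 5.1 Algorithm description

**Tokens.** The algorithm builds a set $P$ of tokens. Token $j$ is a copy of an element $e_j$ and stands for a $1/m$ fraction of it. It also has a probability $\pi_j\le1/m$. For $Q\subseteq P$, activate each $j\in Q$ independently with probability $\pi_j$, and let $R(Q)$ be the set of elements of the active tokens. Define

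$$\Phi(Q)=\mathbb E f(R(Q)),\qquad G(e|Q)=\mathbb E f(e|R(Q)).$$

We assume for now that $G$ is evaluated exactly. The proof of Theorem 2 replaces it by a sample mean.

**Ladders.** A ladder has a floor $\varphi$ and assigns an interval (bottom, top] to each token. The *height* of an element $e$ is the largest $z>\varphi$ such that the tokens with top at least $z$ span $e$ in $\mathcal M$. If there is no such $z$, the height is $\varphi$. The bottom of a new token is the current height of its element. Heights never decrease.

We use a *value ladder* with floor $\Delta>0$ and heights $y(e)$, and a *count ladder* with floor $0$ and integer heights $t(e)$. The cost multiplier of $e$ is

$$\lambda(e)=\min\{1,\ \delta+t(e)/m\}.$$

In a part with quota 1, $t(e)$ is just the number of tokens created in that part. While the part is nearly empty, the multiplier is small, because some cost would be spent on padding anyway.

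---
**Algorithm 1 Two-ladder threshold algorithm**

**Input:** Stream $E$, floor $\Delta$. **Output:** Token set $P$.

1. Set $P\leftarrow\varnothing$.
2. For each arriving $e$, **while** $G(e|P)\ge a\big(y(e)+\lambda(e)c(e)\big)$ **do**:
   * Create a token $j$ with $e_j=e$, $y_j=y(e)$, $t_j=t(e)$, and $\lambda_j=\lambda(e)$.
   * Set $g_j=a(y_j+\lambda_jc(e))$, $\ w_j=g_j-c(e)$, and $\pi_j=g_j/(m\,G(e|P))$.
   * Set $\sigma_j=\alpha y_j+((a-1)\lambda_j-1)c(e)$.
   * Add $j$ to $P$, with value interval $(y_j,y_j+\sigma_j/m]$ and count interval $(t_j,t_j+1]$.
---

We also maintain a minimum-cost base $C$ of the elements seen so far. Each arrival is inserted, and a most expensive element of any resulting circuit is deleted.

---
**Algorithm 2 Filling the quotas**

**Input:** $P$ and $C$. **Output:** A base $S$.

1. Scan $P$ by nonincreasing $w_j$, and greedily select a maximal set $K\subseteq P$ independent in $\mathcal M^m$.
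2. Take $m$ new copies of each element of $C$. Use a cheapest subset of them to extend $K$ to a base of $\mathcal M^m$.
3. Split the result into $m$ bases of $\mathcal M$, and apply swap rounding to their average $x$.
---

### 5.2 Analysis

The definitions and the inequality $(a-1)\lambda_j\ge1$ give

$$\sigma_j\ge\alpha y_j>0,\qquad w_j\ge a y_j,\qquad \rho g_j+\sigma_j=w_j-y_j . \tag{6}$$

Unless stated otherwise, $P$, $y(\cdot)$, $t(\cdot)$, and $\lambda(\cdot)$ refer to the end of the stream.

**Lemma 4** In either ladder, let $z$ be above the floor. The tokens whose intervals contain $z$ carry distinct elements, which form an independent set $A(z)$. This set spans exactly the elements of height at least $z$.

**Proof** List the tokens with top at least $z$ in order of creation. Such a token has bottom below $z$ exactly when the earlier tokens in the list do not span its element. Hence $A(z)$ is the greedy basis of the list. ■

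**Lemma 5** Every independent set $O$ satisfies

$$\rho f(O)\le\frac1m\sum_{j\in P}(w_j-y_j)+\sum_{o\in O}\lambda(o)c(o)+k\Delta .$$

**Proof** Creating token $j$ raises $\Phi$ by exactly $g_j/m$. The loop condition for $o$ is false when its loop ends. It stays false, since gains decrease and heights increase. Therefore

$$f(O)\le\Phi(P)+\sum_{o\in O}G(o|P)\le\frac1m\sum_jg_j+a\sum_{o\in O}\big(y(o)+\lambda(o)c(o)\big).$$

By Lemma 4 for the value ladder,

$$\sum_{o\in O}(y(o)-\Delta)=\int_\Delta^\infty|O\cap\operatorname{span}A(z)|\,\mathrm dz\le\int_\Delta^\infty|A(z)|\,\mathrm dz=\frac1m\sum_j\sigma_j .$$

Multiply the first inequality by $\rho$ and apply (6). ■

The next lemma is the main step. It shows that the terms $y_j$ pay for all tokens discarded by Algorithm 2.

**Lemma 6** $\ \sum_{j\in P\setminus K}w_j\le\sum_{j\in P}y_j$.

**Proof** *Step 1: Prices.* Call $X\subseteq K$ tight if $|X|=m\,\mathrm{rk}(X)$. By submodularity of the rank, unions of tight sets are tight. For $z>0$, let $T_z$ be the largest tight subset of $\{j\in K:w_j\ge z\}$. These sets shrink as $z$ grows. Let $p(e)$ be the largest $z$ for which $T_z$ spans $e$ in $\mathcal M$, or $0$ if there is none. Write $p_j=p(e_j)$.

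Let $D$ be a base of $\mathcal M$ of maximum total price $p(D)$. For each $z>0$, it has exactly $\mathrm{rk}(T_z)$ elements of price at least $z$, and no independent set has more. Thus, for every independent $A$ and every nondecreasing $\psi$ with $\psi(0)=0$,

$$\sum_{e\in A}\psi(p(e))\le\sum_{e\in D}\psi(p(e)). \tag{7}$$

If $j$ is discarded, some set $X$ of previously selected tokens has $|X|+1>m\,\mathrm{rk}(X\cup\{j\})$. This $X$ is tight and spans $e_j$, so $p_j\ge w_j$. Also, every $j\in T_z$ has $\min\{w_j,p_j\}\ge z$, and $\int_0^\infty|T_z|\,\mathrm dz=m\,p(D)$. Consequently,

$$\sum_{j\in P}\min\{w_j,p_j\}\ \ge\ \sum_{j\in P\setminus K}w_j+m\,p(D). \tag{8}$$

*Step 2: One token.* For real $x$ and for $\lambda\ge\delta$, define

$$H(x)=\begin{cases}(a-1)/\alpha,&x\le\rho,\\ (1/x-1)^+/\alpha,&x\ge\rho,\end{cases}\qquad \kappa(\lambda)=\frac{(1-\lambda)^+}{\alpha(a\lambda-1)} .$$

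Both functions are nonnegative and nonincreasing. We have $\int_0^\infty H=(\ln a)/\alpha$, and $\alpha H(x)\ge1-x$ for $x\ge0$. For $\delta\le\lambda\le1$, direct expansion gives

$$(1-\kappa(\lambda))(a\lambda-1)=\frac{a-1}{\alpha}\big((a-1)\lambda-1\big)\ge0. \tag{9}$$

In particular, $\kappa\le1$. We claim that, when $p_j>0$,

$$\min\{w_j,p_j\}-y_j\le H(y_j/p_j)\,\sigma_j+\kappa(\lambda_j)\,p_j . \tag{10}$$

* Case of $p_j\le ay_j$. Since $\sigma_j\ge\alpha y_j$, we have $H(y_j/p_j)\sigma_j\ge p_j-y_j$.
* Case of $p_j>ay_j$. The left side of (10) equals $(a-1)y_j+\min\{(a\lambda_j-1)c(e_j),\,p_j-ay_j\}$. This minimum is at most $(1-\kappa(\lambda_j))(a\lambda_j-1)c(e_j)+\kappa(\lambda_j)p_j$. Now (9) and $H(y_j/p_j)=(a-1)/\alpha$ give (10).

For $z>0$, put $\psi_z(p)=H(z/p-\alpha/m)$ when $p>0$, and $\psi_z(0)=0$. This function is nondecreasing in $p$. Every token satisfies

$$\frac{\min\{w_j,p_j\}-y_j}{m}\le\int_{y_j}^{y_j+\sigma_j/m}\psi_z(p_j)\,\mathrm dz+\frac{\kappa(\lambda_j)p_j}{m}. \tag{11}$$

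This is clear if $p_j=0$. Otherwise $\psi_z(p_j)\ge H(y_j/p_j)$ whenever $z\le y_j+\alpha p_j/m$. If $\sigma_j\le\alpha p_j$, then (11) follows from (10). If $\sigma_j>\alpha p_j$, the integral alone is at least $\alpha p_jH(y_j/p_j)/m\ge(p_j-y_j)/m$.

*Step 3: Summation.* By Lemma 4 for the value ladder and by (7), the integrals in (11) sum to at most

$$\sum_{e\in D}\int_0^\infty\psi_z(p(e))\,\mathrm dz=\left(\frac{\ln a}{\alpha}+\frac{a-1}{m}\right)p(D).$$

By Lemma 4 for the count ladder, the tokens with a given value of $t_j$ are independent in $\mathcal M$. The last terms in (11) therefore sum to at most

$$\frac{p(D)}m\sum_{i\ge0}\kappa\Big(\delta+\frac im\Big)\le\left(\frac1m+\int_\delta^1\kappa(\lambda)\,\mathrm d\lambda\right)p(D).$$

The two bounds add up to $(\Gamma+a/m)\,p(D)\le p(D)$. Hence $\sum_j\min\{w_j,p_j\}\le\sum_jy_j+m\,p(D)$. Comparing with (8) proves the lemma. ■

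**Lemma 7** For every base $O$, the output of Algorithm 2 satisfies

$$\mathbb E[f(S)-c(S)]\ge\rho f(O)-r\,c(O)-k\Delta .$$

**Proof** We first bound the cost of Step 2 of Algorithm 2. For $i\in[m]$, let $A_i$ be the set of tokens with $t_j=i-1$. By Lemma 4, it is independent in $\mathcal M$ and spans every $o$ with $t(o)\ge i$. So it can be completed to a base by elements $o\in O$ with $t(o)<i$.

Every element is spanned by the members of $C$ that cost no more than it does. The greedy algorithm therefore finds a cheapest completion of $A_i$ inside $C$. Use the $i$-th copies for this completion. Then $P$ and the copies used contain a base of $\mathcal M^m$. Since $K$ spans $P$ in $\mathcal M^m$, these copies also suffice to complete $K$. Thus Step 2 costs at most $\sum_{o\in O}(m-t(o))^+c(o)$.

Add the tokens of $K$ in order of creation. By submodularity, token $j$ raises $\Phi$ by at least $g_j/m$. The set $R(K)$ contains elements independently, each $e$ with probability at most $x_e$. Hence $F(x)\ge\Phi(K)\ge\sum_{j\in K}g_j/m$, and swap rounding gives

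$$\mathbb E[f(S)-c(S)]\ge\frac1m\sum_{j\in K}w_j-\sum_{o\in O}\Big(1-\frac{t(o)}m\Big)^+c(o).$$

Lemmas 5 and 6 give

$$\frac1m\sum_{j\in K}w_j\ge\rho f(O)-\sum_{o\in O}\lambda(o)c(o)-k\Delta. \tag{12}$$

Finally, $\lambda(o)+(1-t(o)/m)^+\le r$ for every $o$. ■

**Theorem 2** Fix an admissible pair $(\rho,r)$. For every $\varepsilon\in(0,1/2]$ and every matroid of known rank $k$, a randomized one-pass algorithm returns a base $S$ with

$$\mathbb E[f(S)-c(S)]\ge(\rho-\varepsilon)f(O)-r\,c(O)\quad\text{for every base }O.$$

It stores $O(k\log^2(k/\varepsilon))$ elements and numbers, and uses $\mathrm{poly}(n,1/\varepsilon)$ operations and oracle calls.

**Proof** *Choosing the floor.* We use the geometric guessing of Ref. [16]. Let $\mu$ be the maximum of $(f(\{e\})-c(e))^+$ over the arrivals so far, including the current one. Run a copy of Algorithm 1 for each power of two $\Delta\in(\varepsilon\mu/(2k),\mu]$, starting and deleting copies as $\mu$ grows.

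Every token satisfies $ay_j\le w_j\le\mu$. A copy with $\Delta>\mu$ would therefore have no tokens, so starting it late changes nothing.

At the end, if $\mu>0$, run Algorithm 2 on the copy with the smallest floor. This copy has $k\Delta\le\varepsilon\mu$. Also form a base $S_0$ by completing an element that attains $\mu$ with members of $C$. If $\mu=0$, let $S_0=C$. Return the better of the available bases.

*Guarantee.* We always have $f(S_0)-c(S_0)\ge\mu-c(O)$. This suffices if $\mu\ge f(O)$. It also suffices if $\mu=0$, because then $f(O)\le c(O)$, while $\rho\le r-1$. In the remaining case $k\Delta\le\varepsilon f(O)$, and Lemma 7 applies.

*Memory.* The value interval of token $j$ contains $(y_j,(1+\alpha/m)y_j]$, which lies in $(\Delta,\mu]$. By Lemma 4, each point lies in at most $k$ value intervals. Integrating against $\mathrm dz/z$ gives

$$|P|\ln(1+\alpha/m)\le k\ln(\mu/\Delta).$$

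So all loops terminate, and each of the $O(\log(k/\varepsilon))$ copies has at most $n_0=O(k\log(k/\varepsilon))$ tokens. We take $n_0\ge k$.

*Sampling.* An element with $f(\{e\})<a\delta\,c(e)$ fails the loop condition and can be skipped. Every other element has $c(e)\le(1-\rho)f(\{e\})$, and hence $f(\{e\})\le a\mu$.

Replace $G(e|P)$, both in the test and in $\pi_j$, by an empirical mean of $f(e|R(P))$. Let $\nu=\Delta/n_0$, and use $O((\mu/\nu)^2\log(i/\varepsilon))$ fresh samples for the $i$-th estimate of a copy. This number is polynomial. By Hoeffding's inequality, with probability at least $1-\varepsilon$ every estimate of the final copy has error at most $\nu$.

An empirical mean never exceeds $f(\{e\})$, so the memory bound always holds. Lemmas 4 and 6 do not depend on the estimates. When the estimates are accurate, token $j$ raises $\Phi(P)$ by an amount within $\nu/m$ of $g_j/m$, and each stopping condition is violated by at most $\nu$. The additional loss in Lemma 7 is at most $2n_0\nu/m+k\nu\le3\Delta$. When they are inaccurate, $S_0$ still has value at least $-c(O)$.

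We obtain the guarantee with $5\varepsilon$ in place of $\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ■

The constant $\rho_\star=0.3178\ldots$ is the reciprocal of the root $a>2$ of $\ln a=a-2$.

**Corollary 1** The algorithm of Theorem 2 gives the following guarantees.

(a) For every fixed $0<\rho\le0.29$, it is a $(\rho-\varepsilon,1/(1-\rho))$-approximation. At this cost coefficient, no one-pass algorithm with memory $\mathrm{poly}(k,\log n)$ has a constant revenue coefficient above $\rho$.

(b) For every fixed $0<\rho<\rho_\star$, it is a $(\rho-\varepsilon,2)$-approximation.

**Proof** (a) Here $\delta=1/(a-1)$ and $a>3.44$. The integral in (5) equals

$$U(a)=\frac{2(a-1)\ln(a-1)}{a^2}-\frac{a-2}{a(a-1)}.$$

At $a=3.44$, we have $\ln a+U(a)<1.432<a-2$. The integrand in (5) decreases in $a$ and equals $a-2$ at the lower limit. Hence $U'(a)\le(a-2)/(a-1)^2\le1/4$, and $a-2-\ln a-U(a)$ increases for $a\ge3.44$. The pair is therefore admissible. Optimality follows from Theorem 1.

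(b) For $r=2$ the integral vanishes, and (5) reads $\ln a<a-2$. ■

**Remark** The loss in Theorem 1 is caused by the exactness of the quotas. If any independent set is allowed, use the parameters of Corollary 1(b), skip Step 2 of Algorithm 2, and do not complete $S_0$. Formula (12) holds for every independent $O$, with $\lambda\equiv1$. The same argument then gives a weak $(\rho-\varepsilon)$-approximation for every fixed $\rho<\rho_\star$.

## 6 Conclusion

When every quota must be filled, one pass and memory $\mathrm{poly}(k,\log n)$ allow no constant weak approximation. Securing a $\rho$ fraction of the optimal solution's revenue forces a cost coefficient of at least $1/(1-\rho)$. For $\rho\le0.29$, this coefficient is attained, up to $\varepsilon$ in the revenue, with nearly linear memory for the bases of any matroid.

For $1/0.71<r<2$, the best revenue coefficient with nearly linear memory lies between $0.29$ and $\min\{1-1/r,\rho_\star\}$, and its value remains open. We also do not know whether the memory bound in Theorem 1 can be raised to $2^{k^{\Omega(1)}}$.
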